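# An iterated majorant approximation and the trade-off between accuracy, risk and sample size in nonconvex–nonconcave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a sampled majorant approximation of a nonconvex–nonconcave minimax problem guarantees when the samples are too few to cover the inner feasible set. We seek a decision whose loss exceeds the minimax value by more than $\epsilon$ with probability at most $\alpha$. We first prove a second-order accuracy bound in which the coverage radius is replaced by a quantity independent of the inner dimension $m$. For a Euclidean ball, we then find the query complexity up to factors polynomial in $m$. It equals $s^{-m}$ for an explicit function $s$ of accuracy and risk, which has three regimes. It is attained by iterating the majorant $O(\log m)$ times from radially sampled points, and no fixed number of iterations suffices. The matching lower bound holds for adaptive randomized algorithms with derivatives of every order.

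## 1. Introduction

This paper concerns the problem

$$
\nu^*:=\min_{x\in\mathcal X}V(x),\qquad V(x):=\max_{y\in\mathcal Y}f(x,y),\tag{P}
$$

where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are compact convex sets with nonempty interiors. Neither convexity in $x$ nor concavity in $y$ is assumed. Our interest is in large $m$.

**Example 1 (Shared perturbations).** Let $f(x,y)$ be the training loss of a classifier $x$ after a perturbation $y$ with $\|y\|\le R$ is added to every input. Then $m$ is the number of features, which for images is the number of pixels.

The standard approximation of (P) maximizes $f(x,\cdot)$ over samples $y_1,\dots,y_N$. Luo et al. (2026) replace $f$ by the majorant

$$
q(x,y):=f(x,y)+\max_{z\in\mathcal Y}\Big\{\langle\nabla_yf(x,y),z-y\rangle-\frac L2\|z-y\|^2\Big\},
$$

where $L$ bounds the Lipschitz constant of the gradient. They prove that $0\le V(x)-\max_jq(x,y_j)\le L\beta_N^2$, where $\beta_N$ is the coverage radius of the samples. On a ball of radius $R$, this gives accuracy $\epsilon$ only if $N\ge(LR^2/\epsilon)^{m/2}$. Growth of order $\epsilon^{-m/2}$ is unavoidable (Nemirovski and Yudin 1983), although the classical bounds leave a gap exponential in $m$. Ostrovskii et al. (2021) avoid this growth by assuming that $\mathcal Y$ is small.

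The scenario approach instead tolerates a set of adverse responses of probability $\alpha$. It needs about $n/\alpha$ samples, up to logarithms, for convex problems (Calafiore and Campi 2005) and for Lipschitz problems (Luedtke and Ahmed 2008). Assif et al. (2020) and Peng et al. (2025) study it for nonconvex minimax problems. These sample sizes gain nothing from smoothness in $y$. Nemirovski and Shapiro (2006) use concentration of measure to reduce the dependence on $\alpha$, but rely on convexity in the uncertain parameter.

Coverage bounds thus use the tolerance $\epsilon$, and scenario bounds use the risk $\alpha$. This suggests the question:

> *How small a risk can the majorant guarantee before the samples cover $\mathcal Y$, and can any method do better?*

We work under the following condition, which is weaker than the smoothness assumption of Luo et al. Here $D_{\mathcal Y}$ is the diameter of $\mathcal Y$.

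**Assumption 1.** Each $f(x,\cdot)$ has an $L$-Lipschitz gradient on $\mathcal Y$. There is $G>0$ such that, for all $x,x'\in\mathcal X$ and $y\in\mathcal Y$,

$$
|f(x,y)-f(x',y)|+D_{\mathcal Y}\|\nabla_yf(x,y)-\nabla_yf(x',y)\|\le G\|x-x'\|.
$$

The maximum defining $q$ is attained at $T_x(y):=\Pi_{\mathcal Y}(y+L^{-1}\nabla_yf(x,y))$. We define the *iterated majorant* and its sampled maximum by

$$
q_k(x,y):=q\big(x,T_x^{k-1}(y)\big),\qquad V_{N,k}(x):=\max_{1\le j\le N}q_k(x,y_j).
$$

Each sample costs $k$ evaluations of $(f,\nabla_yf)$, and $k=1$ is the model of Luo et al. Smoothness gives $f(x,y)\le q(x,y)\le f(x,T_x(y))$. Hence

$$
f(x,T_x^j(y))\le q_{j+1}(x,y)\le q_k(x,y)\le V(x),\qquad 0\le j<k.\tag{1}
$$

Up to sign, $q$ is the forward–backward envelope of Patrinos and Bemporad (2013). Evaluating $V_{N,k}$ is a truncated multistart method (Rinnooy Kan and Timmer 1987).

### 1.1. Contributions

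We first give a counterpart of the bound $L\beta_N^2$ that does not involve $m$ (Theorem 1).

Our main result concerns the uniform distribution on a ball of radius $R$. Put

$$
\rho:=\alpha^{1/(m-1)},\qquad r:=\sqrt{\frac{2\epsilon}{LR^2}},
$$

and define

$$
s(\rho,r):=\begin{cases}
\sqrt{\dfrac{2(\rho^2+r^2)}{1+r^2}},&\text{(I) if }\rho^2<\dfrac{r^2(1-r^2)}{1+3r^2},\\[3mm]
\rho\sqrt{1-r^2}+r\sqrt{1-\rho^2},&\text{(II) if }\dfrac{r^2(1-r^2)}{1+3r^2}\le\rho^2<1-r^2,\\[3mm]
1,&\text{(III) if }\rho^2+r^2\ge1.
\end{cases}\tag{2}
$$

Up to polynomial factors, $s(\rho,r)^{-m}$ samples suffice for the iterated majorant (Theorem 2), and every algorithm needs that many queries (Theorem 3). Two cases are worth stating separately.

- At $\alpha=0$ the task is (P) itself. For fixed $n$ and $\epsilon<LR^2/2$, its complexity is $\big(\frac12+\frac{LR^2}{4\epsilon}\big)^{m/2}$ up to factors polynomial in $m$.
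- Polynomially many samples give the exponentially small risk $\alpha=\big(1-\frac{2\epsilon}{LR^2}\big)^{(m-1)/2}$. Any smaller base requires exponentially many queries.

### 1.2. Notations and definitions

We write $\mathcal B(y,h)$ for a closed Euclidean ball, $\mathbb S$ for the unit sphere of $\mathbb R^m$, $\Pi$ for Euclidean projection, and $t_+:=\max\{t,0\}$. The standard normal distribution function is $\Phi$. The uniform probability of a cap of angular radius $\theta$ in $\mathbb S$ is $\mathsf C(\theta)$.

Given a probability measure $P$ on $\mathcal Y$ and $\alpha\in[0,1)$, the value-at-risk is

$$
V^\alpha(x):=\min\{t:\ P(f(x,y)>t)\le\alpha\}.
$$

It is $G$-Lipschitz and at most $V(x)$. The set $\{y\in\mathcal Y:f(x,y)\ge V^\alpha(x)\}$ is nonempty and closed, and has probability at least $\alpha$. If $P$ has full support, then $V^0=V$.

**Definition 1.** A point $x\in\mathcal X$ is an *$(\epsilon,\alpha)$-solution* of (P) if $V^\alpha(x)\le\nu^*+\epsilon$.

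If

$$
V^\alpha(x)-\epsilon\le V_{N,k}(x)\le V(x)\qquad\text{for all }x\in\mathcal X,\tag{3}
$$

then every minimizer of $V_{N,k}$ is an $(\epsilon,\alpha)$-solution. Since (3) is uniform in $x$, it also bounds the value-at-risk of any point returned by a local solver.

### 1.3. Organization

Section 2 gives accuracy bounds on general convex sets. Section 3 presents the method for the ball and shows that it is optimal. Section 4 compares the rates, and Section 5 concludes. The proofs are in the appendices.

## 2. Accuracy bounds without coverage

### 2.1. Preliminaries

We use two classical isoperimetric inequalities; see Ledoux (2001, Section 2.1).

- **Gaussian (Borell, Sudakov–Tsirelson).** If a closed set has standard Gaussian measure at least $\Phi(a)$, then its closed $h$-neighborhood has measure at least $\Phi(a+h)$.
- **Spherical (Lévy, Schmidt).** If a nonempty closed subset of $\mathbb S$ has measure at least $\mathsf C(\theta)$, and $\theta+h\le\pi$, then its closed angular $h$-neighborhood has measure at least $\mathsf C(\theta+h)$.

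We also need

$$
\frac{\sin^{m-1}\theta}{\pi m}\le\mathsf C(\theta)\le\frac{\sin^{m-1}\theta}{2},\qquad0\le\theta\le\frac\pi2,\quad m\ge3.\tag{4}
$$

To see this, note that $\mathsf C(\theta)/\sin^{m-1}\theta$ equals $\int_0^1t^{m-2}(1-t^2\sin^2\theta)^{-1/2}dt$ divided by $\int_0^\pi\sin^{m-2}t\,dt$. This ratio increases with $\theta$, is at least $1/(\pi m)$, and equals $1/2$ at $\theta=\pi/2$.

### 2.2. Relationships among value functions

The first lemma compares $q_k(x,y)$ with the loss at an arbitrary point, which need not be a maximizer. Part (a) is the usual proximal-gradient estimate, used here with a negative modulus of convexity. The results of this subsection are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, the following hold for every $k\ge1$.*

*(a) For all $x\in\mathcal X$ and $y,z\in\mathcal Y$,*

$$
q_k(x,y)\ge f(x,z)-\frac{L}{2(1-2^{-k})}\|y-z\|^2.
$$

*(b) Each $q_k(\cdot,y)$ is $2^{k+1}G$-Lipschitz.*

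The second lemma passes from one decision to all decisions. For $\eta>0$, let

$$
M_k(\eta):=\big(1+2^{k+3}GD_{\mathcal X}/\eta\big)^n.
$$

**Lemma 2.** *Let Assumption 1 hold and let $y_1,\dots,y_N$ be i.i.d. Suppose that, for each $x$, the event $q_k(x,y_1)\ge V^\alpha(x)-\epsilon'$ has probability at least $p$. Then (3) holds with $\epsilon=\epsilon'+\eta$, with probability at least $1-M_k(\eta)(1-p)^N$.*

**Assumption 2.** The measure $P$ is the image of a standard Gaussian measure under a $\sigma$-Lipschitz map.

For example, the uniform distribution on $[-R,R]^m$ satisfies Assumption 2 with $\sigma=R\sqrt{2/\pi}$ in every dimension. One applies $t\mapsto R(2\Phi(t)-1)$ to each coordinate.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and draw the samples independently from $P$. For $\alpha,\delta\in(0,1)$ and $\eta>0$, put $M=M_k(\eta)$ and*

$$
\beta_N^\alpha:=\sigma\Big(\Phi^{-1}(1-\alpha)-\Phi^{-1}\big((\delta/M)^{1/N}\big)\Big)_+.
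$$

*With probability at least $1-\delta$, (3) holds with*

$$
\epsilon=\frac{L}{2(1-2^{-k})}(\beta_N^\alpha)^2+\eta.
$$

**Remark 1.** For $k=1$, this is the bound of Luo et al. with $\beta_N^\alpha$ in place of $\beta_N$, up to $\eta$. The new radius vanishes once $N\ge\alpha^{-1}\log(M/\delta)$, which recovers the scenario bound. For every $N\ge1$, Gaussian tail estimates give

$$
\beta_N^\alpha\le\sigma\sqrt{2\log(1/\alpha)}+\sigma\sqrt{2N^{-1}\log(M/\delta)}.
$$

Bubeck and Sellke (2023) combine isoperimetry with a net of parameters in a similar way.

## 3. An optimal iterated majorant method on the ball

Theorem 1 leaves room for improvement in two respects. The samples need not be drawn from $P$. Also, smoothness rounds off the peaks of $f(x,\cdot)$, which Lemma 1(a) does not fully exploit. We now use both facts.

**Assumption 3.** We have $m\ge3$, $\mathcal Y=\mathcal B(0,R)$, and $P$ is uniform on $\mathcal Y$. Each $f(x,\cdot)$ is defined on $\mathbb R^m$ and has an $L$-Lipschitz gradient there.

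Throughout this section, $0\le\alpha<1$ and $0<r<1$. If $r>1$, Lemma 1(a) shows that the single sample $y_1=0$ suffices for large $k$.

### 3.1. Algorithm framework

**Algorithm 1 (Iterated majorant approximation with radial sampling).**

1. Choose $N$ and $k$.
2. Independently draw $e_1,\dots,e_N$ uniformly from $\mathbb S$ and $a_1,\dots,a_N$ uniformly from $[0,2]$.
3. Set $y_j=R\min\{a_j,1\}e_j$.
4. Return the model $V_{N,k}(x)=\max_jq_k(x,y_j)$.

The sampling law depends on neither $\epsilon$ nor $\alpha$. The function $f$ is evaluated only at feasible points.

### 3.2. Sample complexity analysis

For $\psi\in[0,\pi]$, define $\Theta_r(\psi)\in[0,\pi/2]$ by

$$
1+\cos^2\Theta_r(\psi)=\max\Big\{1,\ \frac{2(\cos\psi)_+^2}{1+r^2}\Big\}.\tag{5}
$$

The next lemma is the main step. It attaches to each feasible point $z$ a cap of directions from which the iteration nearly attains $f(x,z)$. The cap need not be centered at the direction of $z$, but its radius grows with the offset.

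**Lemma 3.** *Let Assumptions 1 and 3 hold with $L=R=1$. Let $0<\eta\le1/9$ and $k\ge13\log(1/\eta)+2$. Fix $x\in\mathcal X$ and $z=\zeta e_z$, where $\zeta\in[0,1]$ and $e_z\in\mathbb S$. There is $\hat w\in\mathbb S$, at some angle $\psi$ from $e_z$, with the following property. For every $e\in\mathbb S$ within angle $\Theta_r(\psi)$ of $\hat w$, the inequality*

$$
q_k\big(x,\min\{a,1\}e\big)\ge f(x,z)-\frac{r^2}2-\eta
$$

*holds for all $a$ in a subinterval of $[0,2]$ of length $\sqrt\eta$.*

The following lemma shows that each such cap is either large by itself or contains a wide neighborhood of $e_z$. Isoperimetry handles the second case.

**Lemma 4.** *Let $\theta=\arcsin\rho$ and $\Theta^*=\arcsin s(\rho,r)$.*

*(a) We have $\Theta^*\ge\theta$. For each $\psi\in[0,\pi]$, either $\Theta_r(\psi)\ge\Theta^*$ or $\Theta_r(\psi)-\psi\ge\Theta^*-\theta$.*

*(b) The function $\kappa\mapsto s(\kappa\rho,\kappa r)/\kappa$ is nonincreasing on $(0,\infty)$.*

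These lemmas and the following theorem are proved in Appendices B.1–B.3.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $\delta\in(0,1)$. Run Algorithm 1 with*

$$
k=\Big\lceil13\log\frac{4m}{r^2}\Big\rceil+2,\qquad
N\ge\frac{8\pi m^{3/2}}{r}\;s(\rho,r)^{-(m-1)}\,\log\frac{M_k(\epsilon/(2m))}{\delta}.
$$

*Then (3) holds with probability at least $1-\delta$.*

The sample size grows only linearly in the outer dimension $n$.

### 3.3. Lower bounds

We allow an algorithm to be randomized and to choose its queries $(x,y)\in\mathcal X\times\mathbb R^m$ adaptively. Each query returns the value and all existing derivatives of $f$.

**Theorem 3.** *Let $\mathcal X=[-1,1]^n$ and $G\ge10LR^2$. Suppose that an algorithm makes at most $Q$ queries and returns an $(\epsilon,\alpha)$-solution with probability at least $3/4$, for every $C^\infty$ function satisfying Assumptions 1 and 3. Then*

$$
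Q+1\ge\frac{s(\rho,r)^{-(m-1)}}{2\pi m}.
$$

**Corollary 1.** *Fix $n$, $L$, $R$, $G\ge10LR^2$, $\rho\in[0,1)$ and $r\in(0,1)$, and let $\mathcal X=[-1,1]^n$. Let $Q_m$ be the least number of queries with which an $(\epsilon,\alpha)$-solution can be found with probability at least $3/4$ under Assumptions 1 and 3. Then $1+Q_m$ equals $s(\rho,r)^{-m}$ up to factors polynomial in $m$. In particular,*

$$
\lim_{m\to\infty}(1+Q_m)^{1/m}=\frac1{s(\rho,r)}.
$$

Iteration is essential to this result. In the parameter range below, Theorem 2 needs only polynomially many samples.

**Proposition 1.** *Fix $k\ge1$, $\rho\in[0,1)$ and $r\in(0,1)$ with*

$$
1-\rho^2\le r^2<\frac{1-\rho^2}{1-2^{1-2k}}.
$$

*There is $c>0$ such that the following holds for all large $m$. For every random set of $N\le e^{cm}$ samples in $\mathcal Y$ chosen without reference to $f$, there is a quadratic $f$ satisfying Assumptions 1 and 3 for which (3) fails with probability at least $1/2$.*

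For the original majorant, $k=1$, this range spans a factor of two in $\epsilon$ when $\rho^2\ge1/2$. The proofs are in Appendices B.4–B.6.

## 4. Numerical comparison

Table 1 lists the base of the exponential growth in $m$ for the three sample sizes. Its entries are evaluations of the formulas above.

**Table 1.** Bases of the sample sizes for $\alpha=\rho^{m-1}$ and $\epsilon=r^2LR^2/2$.

| $\rho$ | $r$ | Regime | Scenario bound $1/\rho$ | Coverage bound $\sqrt2/r$ | Optimal $1/s$ |
|---|---|---|---|---|---|
| 0 | 0.3 | I | $\infty$ | 4.71 | 2.46 |
| 0.2 | 0.3 | I | 5.00 | 4.71 | 2.05 |
| 0.6 | 0.3 | II | 1.67 | 4.71 | 1.23 |
| 0.6 | 0.6 | II | 1.67 | 2.36 | 1.04 |
| 0.8 | 0.6 | III | 1.25 | 2.36 | 1 |

In regime II, the two tolerances add as angles: $\arcsin s=\arcsin\rho+\arcsin r$. In regime I, the adverse set of the hardest instance lies within the rounded top of a peak, and the problem is easier than this addition rule predicts.

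## 5. Conclusion

The majorant approximation keeps its second-order accuracy without coverage when it is compared with the value-at-risk. On the ball, its iterated version attains the best possible exponential rate for every accuracy and risk. The upper bound uses rotational symmetry and a Lipschitz constant that is valid outside the ball. We have not determined the exact rate for boxes, to which Theorem 1 still applies.

## Appendix A. Proofs of the results in Section 2

### A.1. Proof of Lemma 1

Let

$$
g_{x,y}(z):=f(x,y)+\langle\nabla_yf(x,y),z-y\rangle-\tfrac L2\|z-y\|^2.
$$

(a) This function is $L$-strongly concave, and its maximum $q(x,y)$ over $\mathcal Y$ is attained at $T_x(y)$. Smoothness gives $g_{x,y}(z)\ge f(x,z)-L\|z-y\|^2$. Therefore

$$
q(x,y)\ge f(x,z)-L\|z-y\|^2+\tfrac L2\|z-T_x(y)\|^2.
$$

Put $d_j=\|z-T_x^j(y)\|^2$. Applying this inequality at $T_x^j(y)$ and using (1) gives

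$$
f(x,z)-q_k(x,y)\le Ld_j-\tfrac L2d_{j+1},\qquad0\le j<k.
$$

Multiply by $2^{-j}$ and sum. The right side telescopes to at most $Ld_0$, and the weights sum to $2(1-2^{-k})$.

(b) We have

$$
\begin{aligned}
g_{x,y}(z)-g_{x,y'}(z)={}&\big[f(x,y)+\langle\nabla_yf(x,y),y'-y\rangle-f(x,y')\big]\\
&+\langle\nabla_yf(x,y)-\nabla_yf(x,y'),z-y'\rangle+\tfrac L2\big(\|z-y'\|^2-\|z-y\|^2\big).
\end{aligned}
$$

Each of the three terms is at most $LD_{\mathcal Y}\|y-y'\|$ in absolute value. Together with Assumption 1, this yields

$$
|q(x,y)-q(x',y')|\le G\|x-x'\|+3LD_{\mathcal Y}\|y-y'\|.
$$

Since projection is nonexpansive,

$$
\|T_x(y)-T_{x'}(y')\|\le2\|y-y'\|+\frac{G\|x-x'\|}{LD_{\mathcal Y}}.
$$

After $k-1$ steps from a common point, the iterates therefore differ by at most $2^{k-1}G\|x-x'\|/(LD_{\mathcal Y})$. The Lipschitz constant of $q_k(\cdot,y)$ is thus at most $(1+3\cdot2^{k-1})G\le2^{k+1}G$. $\square$

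### A.2. Proof of Lemma 2

The upper inequality in (3) follows from (1). By Lemma 1(b), $V^\alpha-V_{N,k}$ is $2^{k+2}G$-Lipschitz. A volume comparison gives a net of $\mathcal X$ with radius $\eta/(2^{k+2}G)$ and at most $M_k(\eta)$ points. At each net point, $V^\alpha-V_{N,k}>\epsilon'$ has probability at most $(1-p)^N$. A union bound completes the proof. $\square$

### A.3. Proof of Theorem 1

Fix $x$ and let $A=\{z\in\mathcal Y:f(x,z)\ge V^\alpha(x)\}$, so that $P(A)\ge\alpha$. Apply Gaussian isoperimetry to the preimage of $A$ under the map in Assumption 2. This gives

$$
P\big(\operatorname{dist}(y,A)>\beta_N^\alpha\big)\le\Phi\big(\Phi^{-1}(1-\alpha)-\beta_N^\alpha/\sigma\big)\le(\delta/M)^{1/N}.
$$

Outside this event, Lemma 1(a) gives

$$
q_k(x,y)\ge V^\alpha(x)-\frac{L(\beta_N^\alpha)^2}{2(1-2^{-k})}.
$$

Now apply Lemma 2. $\square$

## Appendix B. Proofs of the results in Section 3

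Replacing $f(x,y)$ by $f(x,Ry)/(LR^2)$, we assume that $L=R=1$. Then $\epsilon=r^2/2$, and the ratio $G/\epsilon$ is unchanged.

### B.1. Proof of Lemma 3

Write $\phi=f(x,\cdot)$ and add a constant so that $\phi(z)=r^2/2$. Put

$$
w=z+\nabla\phi(z)=W\hat w,\qquad W\ge0,\quad\hat w\in\mathbb S,
$$

where $\hat w$ is arbitrary if $w=0$. Define

$$
b=\zeta\cos\psi\le1,\qquad K=\zeta^2+r^2,\qquad B=W^2-4bW+2K.
$$

We track the potential

$$
\ell(y):=2\langle y,w\rangle-\|y\|^2=W^2-\|y-w\|^2.
$$

*Step 1: the gradient step.* Let $u=y+\nabla\phi(y)$. For every $\xi\in\mathbb R^m$, the upper quadratic bound at $y$ and the lower quadratic bound at $z$ give

$$
\phi(y)+\langle u-y,\xi-y\rangle+\tfrac12\|\xi-y\|^2\ \ge\ \phi(\xi)\ \ge\ \tfrac12\big(r^2+\|w-z\|^2-\|\xi-w\|^2\big).
$$

Taking $\xi=y-(u-w)/2$ yields

$$
\|u-w\|^2\le2\|y-w\|^2+4\phi(y)-2r^2-2\|w-z\|^2.
$$

This is a form of the interpolation inequality for smooth functions (Wells 1973, Taylor et al. 2017). Since $\|w-z\|^2=W^2-2bW+\zeta^2$, it reads

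$$
\ell(u)\ge2\ell(y)+B-4\phi(y).\tag{6}
$$

*Step 2: the projection.* Let $\chi(t)=t$ for $t\le1$ and $\chi(t)=2\sqrt t-1$ for $t>1$. We claim that

$$
\ell(\Pi_{\mathcal Y}u)\ge\chi(\ell(u)).\tag{7}
$$

If $\|u\|\le1$, this holds because $\chi(t)\le t$. Otherwise put $\lambda=\|u\|>1$ and $t=\ell(u)$. Then $\ell(u/\lambda)=\lambda+t/\lambda-1$. For $t\le1$, this exceeds $t$ by $(\lambda-1)(1-t/\lambda)\ge0$. For $t>1$, it is at least $2\sqrt t-1$.

*Step 3: the drift.* Put $H(t)=2\chi(t)-t+B$ and $I=[W^2\cos^2\Theta_r(\psi),W^2]$. We claim that

$$
H(t)\ge0\quad(t\in I),\qquad H(t)\ge(1-t^{-1/2})^2(W^2-t)\quad(t\in I,\ t>1).\tag{8}
$$

Write $t=c^2W^2$ with $\cos\Theta_r(\psi)\le c\le1$, and let

$$
g(\omega):=(1+c^2)\omega^2-4b\omega+2K.
$$

Then $g\ge0$ on $[0,\infty)$. This is clear if $b\le0$. If $b>0$, then (5) gives

$$
2b^2\le(1+c^2)(1+r^2)\zeta^2\le(1+c^2)K,
$$

so the discriminant of $g$ is nonpositive.

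Direct substitution shows that $H(t)=g(W)-2(cW-1)_+^2$. This proves (8) for $t\le1$. If $t>1$, then $W>1/c$. We have $g(1/c)\ge0$ and $g'(1/c)=2(c+1/c)-4b\ge0$. Expanding $g$ at $1/c$ therefore gives

$$
H(t)\ge(1+c^2)(W-1/c)^2-2c^2(W-1/c)^2=(1-t^{-1/2})^2(W^2-t).
$$

*Step 4: the starting point.* Let $e$ be as in the lemma. Put $p=\langle e,w\rangle\ge0$ and $t_0=p^2\in I$. Take

$$
a\in\big[\min\{p,1\},\ \min\{p,1\}+\sqrt\eta\,\big]\subset[0,2],\qquad y^0=\min\{a,1\}e.
$$

If $p\ge1$, then $y^0=e$ and $\ell(y^0)=2p-1$. If $p<1$, then $\ell(y^0)=p^2-(\|y^0\|-p)^2\ge p^2-\eta$. In both cases,

$$
\ell(y^0)\ge\chi(t_0)-\eta.\tag{9}
$$

*Step 5: the number of iterations.* Suppose, for a contradiction, that $q_k(x,y^0)<-\eta$. For $j\ge0$, define

$$
u^{j+1}=y^j+\nabla\phi(y^j),\qquad y^{j+1}=\Pi_{\mathcal Y}u^{j+1},\qquad t_{j+1}=\ell(u^{j+1})\le W^2.
$$

By (1), $\phi(y^j)<-\eta$ for $j<k$. Combining (6), (7) and (9) gives

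$$
t_{j+1}\ge t_j+H(t_j)+2\eta,\qquad0\le j<k.\tag{10}
$$

By (8) and induction, $t_0,\dots,t_k$ increase and lie in $I$.

On $[0,9/4]$ we have $H'\ge1/3$. As long as $t_j\le9/4$, inequality (10) and $H(t_0)\ge0$ therefore give

$$
t_{j+1}-t_0\ge\tfrac43(t_j-t_0)+2\eta.
$$

Let $J=\lceil4\log(1/\eta)\rceil$. If $t_J\le9/4$, then $t_J\ge6\eta((4/3)^J-1)\ge6-6\eta>9/4$, which is absurd. Hence $t_J>9/4$.

Put $D_j=W^2-t_j=\|u^j-w\|^2$ for $j\ge1$. The map $y\mapsto y+\nabla\phi(y)$ is $2$-Lipschitz, so $D_J\le4\|y^{J-1}-z\|^2\le16$. For $J\le j<k$, (8) and (10) give $D_{j+1}\le\frac89D_j-2\eta$.

Let $i=\lceil9\log(1/\eta)\rceil$, so that $J+i\le k$. Then

$$
D_{J+i}+18\eta\le(8/9)^i(16+18\eta)\le18(8/9)^i<18\eta.
$$

This contradicts $D_{J+i}\ge0$. $\square$

### B.2. Proof of Lemma 4

(a) The function $\Theta_r$ is nondecreasing. It is less than $\pi/2$ exactly on $[0,\psi_1)$, where $\psi_1=\arcsin\sqrt{(1-r^2)/2}$. On this interval, with $t=\sin^2\psi$,

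$$
\sin^2\Theta_r=\frac{2(r^2+t)}{1+r^2},\qquad(\Theta_r')^2=\frac{2t(1-t)}{(r^2+t)(1-r^2-2t)}.
$$

In the last fraction, the denominator minus the numerator is $r^2(1-r^2)-(1+3r^2)t$. Hence $\Theta_r(\psi)-\psi$ decreases on $[0,\theta_c]$ and increases on $[\theta_c,\psi_1)$, where

$$
(\sin\theta_c,\cos\theta_c)=\frac{(r\sqrt{1-r^2},\ 1+r^2)}{\sqrt{1+3r^2}}.
$$

The angle $\Theta_c:=\Theta_r(\theta_c)$ satisfies $(\sin\Theta_c,\cos\Theta_c)=(2r,\sqrt{1-r^2})/\sqrt{1+3r^2}$. It follows that

$$
\Theta_c-\theta_c=\arcsin r,\qquad\sin\theta_c=r\cos\Theta_c.\tag{11}
$$

Definition (2) can now be written as

$$
\Theta^*=\begin{cases}\Theta_r(\theta),&\theta<\theta_c,\\ \min\{\pi/2,\ \theta+\arcsin r\},&\theta\ge\theta_c.\end{cases}\tag{12}
$$

In particular, $\Theta^*\ge\theta$.

Suppose that $\Theta_r(\psi)<\Theta^*$, so that $\psi<\psi_1$. If $\theta\ge\theta_c$, then $\Theta_r(\psi)-\psi\ge\arcsin r\ge\Theta^*-\theta$. If $\theta<\theta_c$, then $\psi<\theta$ by (12), and so $\Theta_r(\psi)-\psi\ge\Theta_r(\theta)-\theta=\Theta^*-\theta$.

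(b) By (11) and (12), the formulas in (2) agree on the common boundaries of their regions. A ray from the origin meets each region in an interval. In each of the three formulas, $s(\kappa\rho,\kappa r)/\kappa$ is nonincreasing in $\kappa$. $\square$

### B.3. Proof of Theorem 2

Put

$$
\kappa=\sqrt{1-1/m},\quad r'=\kappa r,\quad\eta=\frac{r^2}{4m},\quad\theta=\arcsin(\kappa\rho),\quad\Theta^*=\arcsin s(\kappa\rho,r').
$$

Then $\eta=\epsilon/(2m)<1/9$ and $r'^2/2+2\eta=\epsilon$. Fix $x$, and let

$$
A:=\Big\{e\in\mathbb S:\ \max_{0\le\zeta\le1}f(x,\zeta e)\ge V^\alpha(x)\Big\}.
$$

This set is nonempty and closed. The direction of a $P$-distributed point is uniform, so $A$ has measure at least $\alpha$. By (4), $\alpha\ge\mathsf C(\theta)$.

Call a direction $e$ *good* if

$$
q_k(x,\min\{a,1\}e)\ge V^\alpha(x)-r'^2/2-\eta\tag{13}
$$

holds for all $a$ in some subinterval of $[0,2]$ of length $\sqrt\eta$. For each $e_z\in A$, Lemma 3 provides a cap of good directions. Its radius is $\Theta_{r'}(\psi)$, and its center is at angle $\psi$ from $e_z$. There are two cases.

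- One of these caps has radius at least $\Theta^*$. Its measure is then at least $\mathsf C(\Theta^*)$.
- None of them has. By Lemma 4(a), each then contains the cap of radius $\Theta^*-\theta$ around the corresponding $e_z$. The closed $(\Theta^*-\theta)$-neighborhood of $A$ therefore consists of good directions. By spherical isoperimetry, its measure is at least $\mathsf C(\Theta^*)$.

In either case, Fubini's theorem shows that a sample of Algorithm 1 satisfies (13) with probability at least

$$
\frac{\sqrt\eta}2\,\mathsf C(\Theta^*)\ \ge\ \frac{r}{4\sqrt m}\cdot\frac{\kappa^{m-1}s(\rho,r)^{m-1}}{\pi m}\ \ge\ \frac{r\,s(\rho,r)^{m-1}}{8\pi m^{3/2}}.
$$

Here we used (4), Lemma 4(b) and $\kappa^{m-1}\ge e^{-1/2}>1/2$. Lemma 2 completes the proof. $\square$

### B.4. Proof of Theorem 3

As in Nemirovski and Yudin (1983), we hide a bump. To obtain the exact base, we support it in a cone.

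Let $\kappa=(2\pi m)^{1/(m-1)}$, $\rho'=\kappa\rho$, $r'=\kappa r$ and $S=s(\rho',r')$. By Lemma 4(b),

$$
S^{-(m-1)}\ge\frac{s(\rho,r)^{-(m-1)}}{2\pi m}.
$$

It thus suffices to prove $Q+1\ge S^{-(m-1)}$. We may assume that $S<1$, so that $\rho'^2+r'^2<1$. Put $\Theta=\arcsin S$, $c=\cos\Theta$ and $\theta=\arcsin\rho'$.

*Step 1: the bump.* For $v\in\mathbb S$ and $y\in\mathbb R^m$, write

$$
\tau=\langle v,y\rangle,\qquad\omega=\|y-\tau v\|,\qquad d=S\tau-c\,\omega.
$$

The set $\mathcal K_v=\{d>0\}$ is the open cone with axis $v$ and half-angle $\Theta$. Define

$$
h_v(y):=\begin{cases}
0,&d\le0,\\
d^2/2,&0\le cd\le\omega,\\
\dfrac12\Big(\dfrac{S^2\tau^2}{1+c^2}-\omega^2\Big),&cd\ge\omega.
\end{cases}
$$

On the surface $\omega=cd$ we have $S\tau=(1+c^2)d$. There the last two formulas both have value $d^2/2$ and $(\tau,\omega)$-gradient $(Sd,-cd)$. The first two formulas also agree to first order on $d=0$. Thus $h_v$ is $C^1$.

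In the middle region, the Hessian eigenvalues are $1$, $0$ and $-cd/\omega\in[-1,0]$. In the last region they are $S^2/(1+c^2)$ and $-1$. Almost every segment meets the two separating surfaces in finitely many points. Hence $\nabla h_v$ is $1$-Lipschitz on $\mathbb R^m$.

*Step 2: its risk.* The function $h_v$ is nonnegative and positively homogeneous of degree two. On $\mathbb S$ it is nonincreasing in the angle from $v$. At angle $\theta$ we have $\omega=\sin\theta$ and $d=\sin(\Theta-\theta)$. We show that $h_v=r'^2/2$ there, using Appendix B.2 with $r'$ in place of $r$.

- If $\theta\ge\theta_c$, then $d=r'$ and $\Theta\ge\Theta_c$. By (11), $cd\le\sin\theta_c\le\omega$. The middle formula applies and gives $r'^2/2$.
- If $\theta<\theta_c$, then $d\ge r'$ and $\Theta\le\Theta_c$. By (11), $cd\ge\sin\theta_c\ge\omega$. The last formula and (5) give $2h_v=2\cos^2\theta/(1+c^2)-1=r'^2$.

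Consequently, $h_v(y)>\epsilon$ whenever $\|y\|>1/\kappa$ and $y$ is within angle $\theta$ of $v$. For $\alpha>0$, (4) gives

$$
P(h_v>\epsilon)\ge(1-\kappa^{-m})\,\mathsf C(\theta)\ge2(1-\kappa^{-m})\alpha>\alpha.
$$

For $\alpha=0$, the inequality $P(h_v>\epsilon)>0$ follows from $h_v(v)>\epsilon$ and continuity.

*Step 3: smoothing.* Translate $h_v$ by $\gamma v$, and convolve it with a smooth radial probability density supported in $\mathcal B(0,\gamma S/2)$. The result $\tilde h_v$ is nonnegative and $C^\infty$, has a $1$-Lipschitz gradient, and has closed support inside $\mathcal K_v$. It tends to $h_v$ in $C^1(\mathcal Y)$ as $\gamma\downarrow0$.

By Fatou's lemma and rotational symmetry, one small $\gamma$ gives $P(\tilde h_v>\epsilon)>\alpha$ for all $v$. We may also arrange that $\tilde h_v\le1$ and $\|\nabla\tilde h_v\|\le2$ on $\mathcal Y$.

*Step 4: the instances.* Choose a smooth $\lambda:\mathbb R\to[0,1]$ with $\lambda(-1)=0$, $\lambda=1$ on $[0,1]$ and $|\lambda'|\le2$. For $\iota\in\{-1,1\}$, let

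$$
f_{v,\iota}(x,y):=\lambda(\iota x_1)\,\tilde h_v(y).
$$

These functions satisfy Assumptions 1 and 3 with $G=10$, and they have $\nu^*=0$. No point with $\iota x_1\ge0$ is an $(\epsilon,\alpha)$-solution.

Draw $v$ and $\iota$ uniformly and independently, and fix the random seed of the algorithm. Consider its run on the zero function. With probability at least $1-Q\,\mathsf C(\Theta)$ over $v$, none of the queried points $y$ lies in $\mathcal K_v$. On this event, which does not depend on $\iota$, the run on $f_{v,\iota}$ is identical. Its output fails for at least one of the two signs.

Averaging over the seed gives $\frac14\ge\frac12(1-Q\,\mathsf C(\Theta))$. By (4),

$$
Q\ge\frac1{2\mathsf C(\Theta)}\ge S^{-(m-1)}.\qquad\square
$$

### B.5. Proof of Corollary 1

The lower bound is Theorem 3. For the upper bound, let $\kappa=\sqrt{1-1/m}$. Apply Theorem 2 with $\delta=1/4$ and parameters $(\kappa\rho,\kappa r)$. These correspond to a risk at most $\alpha$ and accuracy $(1-1/m)\epsilon$. By Lemma 4(b), we can take $Nk\le m^{O(1)}s(\rho,r)^{-m}$.

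Let $\hat x$ minimize $V_{N,k}$ over an $\epsilon/(mG)$-net of $\mathcal X$ with $O(m^n)$ points. This takes $O(m^nNk)$ queries. Some net point $x'$ has $V(x')\le\nu^*+\epsilon/m$. With probability at least $3/4$,

$$
V^\alpha(\hat x)\le V_{N,k}(\hat x)+(1-1/m)\epsilon\le V(x')+(1-1/m)\epsilon\le\nu^*+\epsilon.\qquad\square
$$

### B.6. Proof of Proposition 1

Put $h=\sqrt{1-\rho^2}$, $\Lambda=2^{2k-1}$ and $a=h/(\Lambda-1)$. Then

$$
(h+a)^2-\Lambda a^2=\frac{h^2}{1-1/\Lambda}>r^2.
$$

Choose $\gamma\in(0,h/2)$ so that $(h-2\gamma+a)^2-\Lambda(a+\gamma)^2>r^2$. For $v\in\mathbb S$, let $f(x,y)=\frac12(\langle v,y\rangle+a)^2$.

The ball contains the cylinder with axial range $[h-2\gamma,h-\gamma]$ and radius $\sqrt{1-(h-\gamma)^2}>\rho$. It is contained in a cylinder of height $2$ and radius $1$. Hence, for large $m$,

$$
P(\langle v,y\rangle\ge h-2\gamma)\ge\frac\gamma2\big(1-(h-\gamma)^2\big)^{(m-1)/2}>\alpha.
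$$

Thus $2V^\alpha\ge(h-2\gamma+a)^2$.

Each application of $T_x$ at most doubles $|\langle v,y\rangle|+a$. Also,

$$
q\le f+\tfrac12\|\nabla_yf\|^2=(\langle v,y\rangle+a)^2.
$$

Therefore $2q_k(x,y)\le\Lambda(|\langle v,y\rangle|+a)^2$. It follows that $V^\alpha-V_{N,k}>\epsilon$ whenever $|\langle v,y_j\rangle|\le\gamma$ for all $j$.

For uniform $v$, this last event fails with probability at most $N(1-\gamma^2)^{(m-1)/2}$, by (4). This is at most $1/2$ if $N\le e^{\gamma^2m/4}$ and $m$ is large. By averaging, some fixed $v$ has the required property. $\square$
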